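\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{cite}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\DeclareMathOperator{\hub}{hub}
\DeclareMathOperator{\cl}{cl}

\title{Optimal Aggregation for Submodular and Other Biased Client Selection Rules in Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Equitable client selection rules for Federated Learning, such as \textsc{SubTrunc} and \textsc{UnionFL}, choose each cohort in response to the current model. Their analysis assumes that the cohort gradient is within $\sqrt\gamma$ of the global gradient, and gives a squared gradient norm of $\mathcal O(K^{-1/2}+\gamma)$ after $K$ rounds. This paper introduces \textsc{TrackFL}, an aggregation method that leaves the selection rule unchanged and improves the rate to $\mathcal O(K^{-2/3}+\gamma)$ under weaker assumptions. Its limiting error is at most $\gamma$, which is the best possible. With $n$ clients, cohorts of size $\kappa$ and $E$ samples per selected client, the leading term is proportional to $(n/(\kappa^{3/2}EK))^{2/3}$. We also prove a lower bound for all randomized methods, with or without local steps. When $\kappa$ is at most a constant fraction of $n$, the two bounds determine the worst-case number of rounds needed to come within a constant factor of $\gamma$. They agree up to constants once $\kappa$ is polylogarithmic, and up to one logarithm otherwise.
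\end{abstract}

\section{Introduction}

\IEEEPARstart{I}{n} Federated Learning (FL), a server trains one model on data that stay with $n$ clients. Only a cohort of $\kappa$ clients takes part in a communication round. In the standard method, \textsc{FedAvg}, the cohort is drawn at random, its members take $E$ stochastic gradient steps, and the server averages the results \cite{fedavg}.

A random cohort need not be representative, and it takes no account of which clients the model serves poorly. One remedy is to choose the cohort from the client set $N$ by greedily solving
\begin{equation}\label{eq:card}
\max_{S\subseteq N}W(S)\qquad\text{s.t.}\quad|S|\le\kappa
\end{equation}
for a submodular utility $W$ \cite{divfl}. Castillo, Kaya, Ye and Hashemi \cite{source} designed two such utilities, \textsc{SubTrunc} and \textsc{UnionFL}, to promote fairness. For nonnegative $L$-smooth losses with gradient noise of variance $\sigma^2$, their main theorem gives
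\begin{equation}\label{eq:old}
\E\|\nabla f(\hat w)\|^2\le\frac{12Lf(w_0)}{\sqrt K}+\Big(\frac2{EnK}+\frac3K+\frac4{En\sqrt K}\Big)\sigma^2+\Big(4+\frac4{\sqrt K}\Big)\hat\gamma ,
\end{equation}
where $\hat\gamma$ bounds the squared distance between the stochastic gradients of the cohort and of the population. An accuracy $\epsilon$ of the order of the bias thus takes $\mathcal O(\epsilon^{-2})$ rounds.

Under uniform sampling, variance reduction lowers this to $\mathcal O(\epsilon^{-3/2})$. Two obstacles arise for \eqref{eq:card}. First, a cohort is representative only at the model for which it was chosen, so a recursive gradient estimator accumulates bias. Second, the cohort depends on the model, and hence on past noise, so it may consist of clients whose stored estimates all err in the same direction. This paper overcomes both obstacles and determines their cost.

\subsection{Contributions}

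We present \textsc{TrackFL}, which replaces the averaging step and works with any selection rule whose noise-free squared bias is at most $\gamma$. One may always take $\gamma\le\hat\gamma$. With $\Delta$ the initial gap, Theorem~\ref{thm:upper} shows that for every $\delta\in(0,1]$,
\[
\E\|\nabla f(\hat w)\|^2\le(1+\delta)\gamma+\mathcal O_\delta\Big(\frac{L\Delta}K+\Big(\frac{nL\Delta\sigma}{\kappa^{3/2}EK}\Big)^{2/3}+\frac{n\sigma^2}{\kappa^{3/2}EK}\Big).
\]
No bound on client dissimilarity or on the time between participations is needed, and some clients may never be selected. To our knowledge, this is the first $\mathcal O(\epsilon^{-3/2})$ guarantee for general adaptive selection with bounded bias.

Theorem~\ref{thm:lower} shows that, for accuracies of the order of $\gamma$, the better of \textsc{TrackFL} and minibatch SGD is minimax optimal over this class of rules. In particular, the factor $n$ and the exponent $3/2$ on $\kappa$ are necessary.

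\subsection{Related Works}

\textsc{DivFL} \cite{divfl} introduced facility location for client selection and treated strongly convex losses. Nonconvex guarantees with a bias term appear in \cite{source} and, for determinantal scheduling, in \cite{adcs}. These works average the selected updates directly. The best rate that we know for our setting follows from the theory of biased SGD \cite{ajalloeian,zoo}. It is of order $K^{-1/2}$ and is recalled in Proposition~\ref{prop:sgd}.

The rate $K^{-2/3}$ goes back to \cite{spider,snvrg}. It is attained in FL by \cite{fedglomo} and by \textsc{SCAFFOLD-M-VR} \cite{cheng}, whose leading term is $(L\Delta\sigma/(\kappa\sqrt EK))^{2/3}$. These results have no bias term, but they require uniformly sampled cohorts and so do not apply to \eqref{eq:card}. Methods for irregular participation \cite{mifa,crawshaw} require every client to return and have a noise term of order $K^{-1/2}$. Variance reduction with biased oracles is studied in \cite{liu,shyam}. Those models have no population of clients, whereas the finiteness of the population is what makes our improvement possible.

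Several ingredients of \textsc{TrackFL} are borrowed. Nested reference points are from \cite{snvrg}, and random levels are from multilevel Monte Carlo as used in \cite{asi}. Reducing variance client by client before a biased aggregation is familiar from Byzantine-robust learning \cite{byrd}, where all clients report in every round. Our shared correction is a least-mean-squares step, analyzed with the potential of \cite{lms}. The lower bound uses chains of hidden random directions \cite{carmon,arjevani}, and, as in \cite{peng}, it keeps every sample smooth by hiding signals in dense noise. Choosing a test that exposes the errors of past estimates is a theme of adaptive data analysis \cite{hardt}.

\section{Preliminaries and Background}

Client $i\in N$ has a data distribution $D_i$. The server minimizes
\[
f(w)=\frac1n\sum_{i\in N}f_i(w),\qquad f_i(w)=\E_{x\sim D_i}[l(x,w)],\qquad w\in\R^d,
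\]
where a sample $x$ may stand for a minibatch. Up to an additive constant, the facility location utility of a nonempty cohort is $G(S)=-\sum_{i\in N}\min_{j\in S}\|\nabla f_i(w)-\nabla f_j(w)\|$. \textsc{SubTrunc} adds to $G$ a truncated reward for clients with high loss. \textsc{UnionFL} subtracts a multiple of the number of recently selected clients in $S$. The following protocol covers both.

\begin{definition}[Protocol]\label{def:protocol}
In round $k=0,\dots,K-1$, the \emph{method} announces a model $w_k$ and the \emph{selection rule} returns a cohort $S_k$ of size $\kappa$. The rule may depend on the instance, on the entire past and on its own randomness. Let $\mathcal F_k$ denote the history up to this point. Each $i\in S_k$ then draws $E$ samples from $D_i$, all independent given $\mathcal F_k$. Within the round, the method adaptively queries the value and gradient of each sample loss at up to $q$ points. After $K$ rounds it outputs $\hat w$.
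\end{definition}

The method may be randomized, and it sees only the cohorts and the answers to its queries. \textsc{FedAvg} is a method with $q=1$. As in \cite{source}, we do not count the cost of running the selection rule.

\section{TrackFL: A Selection-aware Aggregation Approach}

\textsc{TrackFL} estimates the gradient of the \emph{current cohort}, $\kappa^{-1}\sum_{i\in S_k}\nabla f_i(w_k)$, from everything its members have reported. The selection bias then enters each step only once.

\subsection{Nested Reports}

Let $K$ and $H=2^h\le K$ be powers of two. At level $\ell=0,\dots,h$, divide the rounds into consecutive \emph{blocks} of length $H_\ell=2^{-\ell}H$. Let $a_{k,\ell}$ be the model in the first round of the level-$\ell$ block containing $k$, so that $a_{k,h}=w_k$. Then $\nabla f_i(w_k)=\sum_\ell z^{(i)}_{k,\ell}$, where
\[
z^{(i)}_{k,0}=\nabla f_i(a_{k,0}),\qquad z^{(i)}_{k,\ell}=\nabla f_i(a_{k,\ell})-\nabla f_i(a_{k,\ell-1})\quad(\ell\ge1).
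\]
The vector $z^{(i)}_{k,\ell}$ is constant throughout a level-$\ell$ block.

A selected client has samples $x_1,\dots,x_E$. If $h\ge1$, it draws independent levels $\ell_1,\dots,\ell_E\in\{1,\dots,h\}$ with probabilities $\pi_\ell\propto2^{-\ell/2}$. It reports the unbiased estimates
\begin{equation}\label{eq:reports}
o^{(i)}_{k,0}=\frac1E\sum_{\tau=1}^E\nabla l(x_\tau,a_{k,0}),\qquad
o^{(i)}_{k,\ell}=\frac1{E\pi_\ell}\sum_{\tau:\,\ell_\tau=\ell}\big(\nabla l(x_\tau,a_{k,\ell})-\nabla l(x_\tau,a_{k,\ell-1})\big).
\end{equation}

\subsection{Shared Corrections}

The \emph{count} of a client at level $\ell$ is the number of its earlier selections in the current block. Put $t_j=2^{j-1}\lceil\sqrt\kappa\rceil$ for $j\ge1$. Let $A_{k,\ell,0}$ contain the members of $S_k$ with count below $t_1$, and let $A_{k,\ell,j}$ contain those with count in $[t_j,2t_j)$. We call these sets \emph{classes}.

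Whenever a client is selected with count exactly $t_j$, the server sets its memory $m^{(i)}_\ell$ to the mean of its $t_j$ earlier level-$\ell$ reports in the block. The gradient estimate is
\begin{equation}\label{eq:estimate}
g_k=\frac1\kappa\sum_{\ell=0}^h\Big(\sum_{i\in A_{k,\ell,0}}o^{(i)}_{k,\ell}+\sum_{i\in S_k\setminus A_{k,\ell,0}}m^{(i)}_\ell\Big).
\end{equation}
Afterwards, all members of a nonempty class $A=A_{k,\ell,j}$ with $j\ge1$ receive the \emph{same} correction:
\begin{equation}\label{eq:shared}
m^{(i)}_\ell\leftarrow m^{(i)}_\ell+\frac1{t_j\sqrt{|A|}}\sum_{i'\in A}\big(o^{(i')}_{k,\ell}-m^{(i')}_\ell\big),\qquad i\in A.
\end{equation}
This adds about as much noise as updating a running mean, but it removes an error common to the class $\sqrt{|A|}$ times faster. A rule that selects clients with aligned errors therefore exhausts those errors quickly.

\subsection{Server Updates}

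The server waits when too many of the selected clients have low counts. Put $x_{\ell,j}=nt_j/(\kappa H_\ell)$. Round $k$ is \emph{reliable} if
\begin{equation}\label{eq:reliable}
|A_{k,\ell,j}|\le24\kappa\sqrt{2^\ell x_{\ell,j}}\qquad\text{for all }\ell\text{ and all }j\ge1 .
\end{equation}
Let $\mathcal R$ be the set of reliable rounds. Algorithm~\ref{alg} takes a clipped step in each of them.

\begin{algorithm}[ht]
\caption{\textsc{TrackFL}}\label{alg}
\begin{algorithmic}[1]
\Require Rounds $K$, block length $H$, learning rate $\eta$, clipping level $\Gamma$, initial model $w_0$
\For{$k=0,\dots,K-1$}
\State Obtain $S_k$ from \textsc{SubTrunc}, \textsc{UnionFL} or any other rule
\State Collect the reports \eqref{eq:reports}, form the classes and reset the memories that are due
\State Compute $g_k$ by \eqref{eq:estimate}, then apply \eqref{eq:shared}
\State $w_{k+1}\leftarrow w_k-\eta\min\{1,\Gamma/\|g_k\|\}\,g_k$ if $k\in\mathcal R$, and $w_{k+1}\leftarrow w_k$ otherwise
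\EndFor
\State $\Gamma'\leftarrow$ the larger of $\Gamma$ and the $\lceil|\mathcal R|/2\rceil$-th smallest of $(\|g_k\|)_{k\in\mathcal R}$
\State \Return $\hat w=w_{k^*}$, with $k^*$ uniform on $\mathcal U=\{k\in\mathcal R:\|g_k\|\le\Gamma'\}$
\end{algorithmic}
\end{algorithm}

The method uses $q=3$ gradients per sample, and clients keep no state. Its overhead is logarithmic: a selected client exchanges $\mathcal O(1+\log K)$ vectors per round, and the server stores that many per client.

\section{Theoretical Convergence Analysis}

\subsection{Assumptions and Related Concepts}

\begin{assumption}[$L$-smoothness]\label{as:smooth}
For every $x$, the map $\nabla l(x,\cdot)$ is $L$-Lipschitz.
\end{assumption}

\begin{assumption}[Bounded gap and variance]\label{as:gap}
For some $\Delta>0$, $f(w_0)-\inf f\le\Delta$. For all $i$ and $w$, $\E_{x\sim D_i}\|\nabla l(x,w)-\nabla f_i(w)\|^2\le\sigma^2$.
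\end{assumption}

\begin{assumption}[Bounded selection bias]\label{as:bias}
In every round, $b_k:=\kappa^{-1}\sum_{i\in S_k}\nabla f_i(w_k)-\nabla f(w_k)$ satisfies $\|b_k\|^2\le\gamma$.
\end{assumption}

These follow from the hypotheses of \cite{source}. Assumption~\ref{as:smooth} is the same as there. Nonnegative losses allow $\Delta=f(w_0)$, and the variance bound is the one used in \eqref{eq:old}. The constant $\hat\gamma$ bounds the squared bias of the \emph{stochastic} gradients at every local step. Conditional expectation at the first local step gives Assumption~\ref{as:bias} with $\gamma=\hat\gamma$.

Our assumption is strictly weaker. If each client has variance exactly $\sigma^2$, then $\hat\gamma\ge\|b_k\|^2+\sigma^2(1/\kappa-1/n)$. Hence the floor in \eqref{eq:old} stays positive even for perfectly representative cohorts, for which $\gamma=0$.

Our benchmark is the biased SGD bound of \cite{ajalloeian}, whose proof carries over to adaptive cohorts.

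\begin{proposition}[Minibatch SGD]\label{prop:sgd}
Let $w_{k+1}=w_k-\eta\bar g_k$, where $\bar g_k$ averages the $\kappa E$ sample gradients at $w_k$. Let $\hat w$ be uniform on $w_0,\dots,w_{K-1}$. Under Assumptions~\ref{as:smooth}--\ref{as:bias}, a suitable $\eta$ gives
\[
\E\|\nabla f(\hat w)\|^2\le\gamma+\frac{2L\Delta}K+\sqrt{\frac{8L\Delta\sigma^2}{\kappa EK}} .
\]
\end{proposition}
\begin{proof}
Let $V_k\le\sigma^2/(\kappa E)$ be the variance of $\bar g_k$ given $\mathcal F_k$. For $\eta\le1/L$, smoothness yields $\E[f(w_{k+1})\mid\mathcal F_k]\le f(w_k)-\frac\eta2(\|\nabla f(w_k)\|^2-\|b_k\|^2-\eta LV_k)$. Hence
\begin{equation}\label{eq:sgd}
\E\|\nabla f(\hat w)\|^2\le\frac{2\Delta}{\eta K}+\frac1K\sum_k\E\big[\|b_k\|^2+\eta LV_k\big].
\end{equation}
Optimizing over $\eta\le1/L$ gives the claim.
\end{proof}

This benchmark already improves on \eqref{eq:old} for every cohort size. Indeed, the hypothesis of \cite{source} gives $\|b_k\|^2+(1-\kappa/n)^2V_k\le\hat\gamma$. For $\kappa\le n/2$ and $\eta=1/(4L)$, the bound \eqref{eq:sgd} is at most $8L\Delta/K+\hat\gamma$. For $\kappa>n/2$ and $\eta=1/(L\sqrt K)$, it is at most $2(L\Delta+\sigma^2/(nE))/\sqrt K+\hat\gamma$.

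\subsection{Main Theoretical Results}

Theorem~\ref{thm:upper} gives the convergence rate of \textsc{TrackFL}. Define
\[
\nu=\frac n{\kappa^{3/2}E},\qquad\Psi=\frac{L\Delta}K+\Big(\frac{\nu L\Delta\sigma}K\Big)^{2/3}+\frac{\nu\sigma^2}K .
\]

\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{as:smooth}--\ref{as:bias} hold and let $K$ be a power of two. Set $\eta=\Delta/(K\Psi)$ and $\Gamma=8(\sqrt\gamma+\sqrt\Psi)$. Let $H$ be the largest power of two not exceeding $\max\{1,\min\{K,\sigma/(L\eta\Gamma)\}\}$. There is an absolute constant $C$ such that, for all $\delta\in(0,1]$, Algorithm~\ref{alg} satisfies
\[
\E\|\nabla f(\hat w)\|^2\le(1+\delta)\gamma+C\delta^{-3}\Psi .
\]
\end{theorem}

The proof is in Appendix~\ref{app:upper}. The first term of $\Psi$ is the rate of exact gradient descent. The second is the cost of following the client gradients as the model moves, and the third is the cost of learning them initially. To express the result in rounds, define
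\begin{equation}\label{eq:K}
\mathcal K(m)=\frac{L\Delta}\epsilon+\frac1{\kappa E}\min\Big\{\frac{L\Delta\sigma^2}{\epsilon^2},\ m\Big(\frac{L\Delta\sigma}{\epsilon^{3/2}}+\frac{\sigma^2}\epsilon\Big)\Big\}.
\end{equation}
Choosing $1+\delta<\lambda$ in Theorem~\ref{thm:upper}, and comparing with Proposition~\ref{prop:sgd}, gives the following.

\begin{corollary}\label{cor}
Fix $\lambda>1$, and let $\epsilon>0$ satisfy $\lambda\gamma\le\epsilon\le L\Delta$. Whichever of \textsc{TrackFL} and minibatch SGD has the smaller bound achieves $\E\|\nabla f(\hat w)\|^2\le\epsilon$ in $\mathcal O_\lambda(\mathcal K(n/\sqrt\kappa))$ rounds.
\end{corollary}

\textsc{TrackFL} has the smaller bound when $n/\sqrt\kappa\ll\min\{\sigma/\sqrt\epsilon,L\Delta/\epsilon\}$. The next result shows that Corollary~\ref{cor} cannot be improved.

\begin{theorem}\label{thm:lower}
For every $\lambda\ge1$ there are $c,C>0$, depending only on $\lambda$, with the following property. Let $0<\epsilon\le\lambda\gamma$, $L\Delta\ge C\epsilon$, $n\ge C\kappa$ and $q\ge3$. Put
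\[
\Lambda=\log\Big(q+\frac{L\Delta+\sigma^2}\epsilon\Big),\qquad
n^*=\begin{cases}n/\sqrt\kappa,&\kappa\ge C\Lambda^2,\\ n/\kappa,&\text{otherwise.}\end{cases}
\]
There is a dimension $d$ in which every method with $K\le c\,\mathcal K(n^*)$ rounds has $\E\|\nabla f(\hat w)\|^2\ge2\epsilon$ for some nonnegative losses and some selection rule satisfying Assumptions~\ref{as:smooth}--\ref{as:bias}.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. For $\epsilon=\lambda\gamma$ with $\lambda>1$ fixed, the minimax number of rounds is thus $\Theta(\mathcal K(n/\sqrt\kappa))$ when $C\Lambda^2\le\kappa\le n/C$. For smaller cohorts the two bounds differ by a factor $\mathcal O(\sqrt\kappa)=\mathcal O(\Lambda)$. The rule in Theorem~\ref{thm:lower} is constructed for the purpose. The theorem limits what follows from bounded bias, the only property of the selection used in \eqref{eq:old}. It is not a lower bound for \textsc{SubTrunc} or \textsc{UnionFL} individually.

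Finally, the limiting error in Theorem~\ref{thm:upper} is exact.

\begin{proposition}[Error floor]\label{prop:floor}
If $\kappa\le n/2$ and $L\Delta\ge4\gamma>0$, no method can guarantee $\E\|\nabla f(\hat w)\|^2<(1-1/d)\gamma$, for any $K$.
\end{proposition}
\begin{proof}
Let $\hub(v)=\|v\|^2/2$ for $\|v\|\le1$ and $\hub(v)=\|v\|-1/2$ otherwise. Take $w_0=0$ and $f(w)=\frac{2\gamma}L\hub\big(\frac L{2\sqrt\gamma}(w-w^\circ)\big)$, where $w^\circ$ is $\Delta/\sqrt\gamma$ times a coordinate vector. The rule always selects the same $\kappa$ clients, whose losses are zero. The others hold $nf/(n-\kappa)$. The assumptions hold, and the law of $\hat w$ does not depend on $w^\circ$. The $d$ balls of radius $2\sqrt\gamma/L$ around the possible $w^\circ$ are disjoint, so one of them contains $\hat w$ with probability at most $1/d$. For that $w^\circ$, we have $\|\nabla f\|^2=\gamma$ outside the ball.
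\end{proof}

\section{Conclusion}

We showed that \textsc{SubTrunc}, \textsc{UnionFL} and every other selection rule with bounded bias support the rate $K^{-2/3}$ once the aggregation step is changed. For accuracies of the order of the bias, this lowers the number of rounds from $\mathcal O(\epsilon^{-2})$ to $\mathcal O(\epsilon^{-3/2})$, with a worst-case optimal dependence on the other parameters in the range of Theorem~\ref{thm:lower}.

The results are theoretical, and we have not evaluated \textsc{TrackFL} experimentally. It remains open to close the logarithmic gap for small cohorts, and to find the optimal complexity when $\kappa$ is close to $n$ or $\gamma\ll\epsilon$.

\appendices
\section{Convergence Analysis for TrackFL}\label{app:upper}

Write $g_k=\nabla f(w_k)+b_k+e_k$ and $\bar e^2=K^{-1}\sum_{k\in\mathcal R}\|e_k\|^2$. Lemma~\ref{lem:descent} bounds the gradient at the output in terms of $\bar e$, and Lemma~\ref{lem:error} bounds $\bar e$. The latter rests on Lemma~\ref{lem:class}, which treats one class in one block. Here $C$ denotes absolute constants.

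\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The choice of $H$ gives $\sigma^2/H\le2\sigma^2/K+2\sigma L\eta\Gamma$. The definition of $\Psi$ gives $\nu\sigma^2/K\le\Psi$ and $\nu\sigma L\eta\le\sqrt\Psi$. By Lemma~\ref{lem:error},
\[
\E\bar e^2\le C\nu\sigma^2/H\le C(\Psi+\Gamma\sqrt\Psi)\le C(\Psi+\sqrt{\gamma\Psi}).
\]
Lemma~\ref{lem:descent}, Minkowski's inequality and the AM--GM inequality now yield
\[
\big(\E\|\nabla f(\hat w)\|^2\big)^{1/2}\le\sqrt\gamma+C\sqrt\Psi+C(\gamma\Psi)^{1/4}\le(1+\delta/4)\sqrt\gamma+C\sqrt\Psi/\delta .
\]
Square this, using $(a+b)^2\le(1+\delta/4)a^2+(1+4/\delta)b^2$ and $(1+\delta/4)^3\le1+\delta$.
\end{proof}

We now prove the lemmas. The first holds on every sample path.

\begin{lemma}\label{lem:descent}
$\big(|\mathcal U|^{-1}\sum_{k\in\mathcal U}\|\nabla f(w_k)\|^2\big)^{1/2}\le\sqrt\gamma+3\sqrt\Psi+14\bar e$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:error}, $|\mathcal R|\ge K/2$. Hence $|\mathcal U|\ge K/4$, and the root mean square of $\|e_k\|$ over $\mathcal U$ is at most $2\bar e$. For $k\in\mathcal R$ put $\eta_k=\eta\min\{1,\Gamma/\|g_k\|\}$. Since $\eta\le1/L$, smoothness gives $f(w_{k+1})-f(w_k)\le-\eta_k\langle\nabla f(w_k),g_k\rangle+\frac{\eta_k}2\|g_k\|^2$. This implies both
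\begin{align}
f(w_{k+1})-f(w_k)&\le\tfrac{\eta_k}2\big(\|b_k+e_k\|^2-\|\nabla f(w_k)\|^2\big),\label{eq:d1}\\
f(w_{k+1})-f(w_k)&\le\eta_k\|g_k\|\big(\sqrt\gamma+\|e_k\|-\|g_k\|/2\big).\label{eq:d2}
\end{align}
The left-hand sides sum over $\mathcal R$ to at least $-\Delta=-\eta K\Psi$.

Suppose that $\Gamma'=\Gamma$. For $k\in\mathcal U$ use \eqref{eq:d1}, where $\eta_k=\eta$. For $k\in\mathcal R\setminus\mathcal U$, the right-hand side of \eqref{eq:d2} is at most $\eta\Gamma(\|e_k\|-\Gamma/4)\le\eta\|e_k\|^2$. Summing gives
\[
\frac1{|\mathcal U|}\sum_{k\in\mathcal U}\|\nabla f(w_k)\|^2\le8\Psi+(\sqrt\gamma+2\bar e)^2+8\bar e^2,
\]
which implies the claim.

Suppose that $\Gamma'>\Gamma$. We always have $\eta_k\|g_k\|\le\eta\Gamma$. In at least half of the reliable rounds, $\|g_k\|\ge\Gamma'$ and $\eta_k\|g_k\|=\eta\Gamma$. Summing \eqref{eq:d2} and dividing by $\eta\Gamma|\mathcal R|$ gives
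\[
\Gamma'/4\le2\Psi/\Gamma+\sqrt\gamma+\sqrt2\,\bar e\le\Gamma'/8+\sqrt2\,\bar e .
\]
Thus $\Gamma'\le12\bar e$. The claim follows from $\|\nabla f(w_k)\|\le\Gamma'+\sqrt\gamma+\|e_k\|$ on $\mathcal U$.
\end{proof}

The next lemma holds for every selection rule, whatever its bias.

\begin{lemma}\label{lem:error}
We always have $|\mathcal R|\ge K/2$. Moreover, $\E\bar e^2\le C\nu\sigma^2/H$.
\end{lemma}
\begin{proof}
In a level-$\ell$ block, a client belongs to class $j\ge1$ at most $t_j$ times. The sizes $|A_{k,\ell,j}|$ therefore sum over the block to at most $nt_j=x_{\ell,j}\kappa H_\ell$. So the pair $(\ell,j)$ violates \eqref{eq:reliable} in at most a fraction $2^{-\ell/2}\sqrt{x_{\ell,j}}/24$ of the rounds, and never if $x_{\ell,j}\ge1$. Since $x_{\ell,j+1}=2x_{\ell,j}$, the fraction of unreliable rounds is at most $(2+\sqrt2)^2/24<1/2$.

Next, the conditional variance of a level-$\ell$ report is at most
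\[
s_\ell^2:=3\sigma^22^{-3\ell/2}/E .
\]
For $\ell=0$ this is Assumption~\ref{as:gap}. If a level $\ell\ge1$ exists, then $H\ge2$ and so $LH\eta\Gamma\le\sigma$. Steps have length at most $\eta\Gamma$, whence $L\|a_{k,\ell}-a_{k,\ell-1}\|\le2^{-\ell}\sigma$. By Assumption~\ref{as:smooth} the variance is at most $4^{-\ell}\sigma^2/(E\pi_\ell)$, and $\pi_\ell\ge2^{-\ell/2}/3$.

We have $\kappa e_k=\sum_{\ell,j}D_{k,\ell,j}$, where, with the memories used in \eqref{eq:estimate},
\[
D_{k,\ell,0}=\sum_{i\in A_{k,\ell,0}}\big(o^{(i)}_{k,\ell}-z^{(i)}_{k,\ell}\big),\qquad
D_{k,\ell,j}=\sum_{i\in A_{k,\ell,j}}\big(m^{(i)}_\ell-z^{(i)}_{k,\ell}\big)\quad(j\ge1).
\]
In a reliable round, $|A_{k,\ell,j}|^{1/2}\le5\sqrt\kappa\,2^{\ell/4}\min\{x_{\ell,j}^{1/4},1\}$ for $j\ge1$. Applying Lemma~\ref{lem:class} to the $2^\ell K/H$ blocks of level $\ell$ gives
\[
\E\sum_{k\in\mathcal R}\|D_{k,\ell,j}\|^2\le30\,\frac{Kn\sqrt\kappa\,\sigma^2}{HE}\,2^{-\ell/4}\min\{x_{\ell,j}^{1/4},x_{\ell,j}^{-1}\}\qquad(j\ge1).
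\]
For $j=0$ the same bound holds with the minimum replaced by $1$. Because $x_{\ell,j}$ doubles with $j$, the square roots of these minima have a bounded sum over $j$. Also $\sum_\ell2^{-\ell/8}<\infty$. Minkowski's inequality gives $\kappa^2K\,\E\bar e^2\le CKn\sqrt\kappa\,\sigma^2/(HE)$.
\end{proof}

It remains to analyze the shared correction. The proof needs no independence between the cohorts and the memories.

\begin{lemma}\label{lem:class}
With sums over the rounds of one level-$\ell$ block in which the class is nonempty,
\[
\E\sum_k\|D_{k,\ell,0}\|^2\le2n\sqrt\kappa\,s_\ell^2,\qquad
\E\sum_k\frac{\|D_{k,\ell,j}\|^2}{\sqrt{|A_{k,\ell,j}|}}\le2ns_\ell^2\min\{1,x_{\ell,j}^{-1}\}\quad(j\ge1).
\]
\end{lemma}
\begin{proof}
Write $z^{(i)}$ for the target of client $i$ in this block, and $\xi_k^{(i)}=o_{k,\ell}^{(i)}-z^{(i)}$. Given $\mathcal F_k$, the noises $\xi^{(i)}_k$, $i\in S_k$, are independent and centered, with variance at most $s_\ell^2$. The classes and the memories used in round $k$ are $\mathcal F_k$-measurable. A client is in class $0$ at most $t_1\le2\sqrt\kappa$ times, which proves the first bound.

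Fix $j\ge1$ and put $V=\min\{nt_j,\kappa H_\ell\}$. In a given round, write $A=A_{k,\ell,j}$, $D=D_{k,\ell,j}$, $\Xi=\sum_{i\in A}\xi_k^{(i)}$ and $\beta=1/(t_j\sqrt{|A|})$. Then $\beta|A|\le1$. The correction subtracts $\beta(D-\Xi)$ from each memory in $A$. It therefore changes $\sum_{i\in A}\|m_\ell^{(i)}-z^{(i)}\|^2$ by
\[
-2\beta\langle D,D-\Xi\rangle+\beta^2|A|\,\|D-\Xi\|^2 .
\]
The conditional expectation of this change is at most
\begin{equation}\label{eq:drift}
-\beta\|D\|^2+|A|s_\ell^2/t_j^2 .
\end{equation}
For each client, the changes telescope over its selections in class $j$. Their total is at least minus its squared error on entering the class. If client $i$ enters, that error is $Z_i/t_j$, where
\[
Z_i=\sum_k\mathbf 1\{i\in S_k\text{ with count below }t_j\}\,\xi_k^{(i)} .
\]
This is a sum of martingale differences. At most $V$ of the indicators are nonzero over all $i$ and $k$, so $\sum_i\E\|Z_i\|^2\le s_\ell^2V$. Also $\sum_k|A_{k,\ell,j}|\le V$. Summing \eqref{eq:drift} gives
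\[
\frac1{t_j}\,\E\sum_k\frac{\|D_{k,\ell,j}\|^2}{\sqrt{|A_{k,\ell,j}|}}\le\frac{2s_\ell^2V}{t_j^2}.
\]
Since $V/t_j=n\min\{1,x_{\ell,j}^{-1}\}$, the second bound follows.
\end{proof}

\section{Lower Bound for Selection with Bounded Bias}\label{app:lower}

The hard objective has $T$ stages, which must be passed in order. Passing a stage requires finding a hidden vector, its \emph{key}, and this takes of order $\sigma^2/\epsilon$ samples. A group of $\mathcal O(\kappa)$ clients can hide $\sqrt\kappa$ keys in succession, because the rule selects the members whose remaining estimation errors average to the next key. The clients' hidden vectors are then replaced, slowly enough to keep every sample loss smooth.

Notation in this appendix is independent of Appendix~\ref{app:upper}. We use three standard tail bounds. If $\theta$ is uniform on the unit sphere of $\R^J$ and $\|v\|\le1$, then $\Prob(\langle\theta,v\rangle\ge t)\le e^{-Jt^2/2}$ for $t>0$. If $\xi\sim\mathcal N(0,\mathrm I_J)$, then $\Prob(\|\xi\|>2\sqrt J)\le e^{-J/2}$. A binomial variable with mean at least $2\kappa$ is below $\kappa$ with probability at most $e^{-\kappa/4}$.

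\subsection{The Objective}

The parameters are positive integers $T,I,J,R$, a number $\rho\le1/4$ with $1/\rho$ an integer, and $M\ge1/\rho$. Put $n_0=10\kappa/\rho$, $P=\lfloor n/(5n_0)\rfloor$ and $D=\lceil200M^2J\rceil$. Cut the stages $1,\dots,T$ into consecutive \emph{epochs} of $PI$ stages, and each epoch into $P$ consecutive \emph{shifts} of $I$ stages. The last epoch and shift may be incomplete. Let $e(j)$ be the epoch of stage $j$, and let $j_e$ and $j'_e$ be the first and last stages of epoch $e$. Put $M_j=M$ if $j<T$ ends an epoch, and $M_j=1$ otherwise. Let $s_1=0$ and $s_{j+1}=s_j+6M_j$.

The variable is $w=(s,y,v_1,\dots,v_T)\in\R\times\R^J\times(\R^D)^T$, with $w_0=0$. Stage $j$ has a unit key $\theta_j\in\R^J$ and a unit vector $u_j\in\R^D$. Informally, $s$ marks the current stage, $y$ is a guess at its key, and $v_j$ records that stage $j$ has been passed.

Fix a smooth nondecreasing $\phi$ with $\phi=0$ on $(-\infty,0]$ and $\phi=1$ on $[1,\infty)$. With $\hub$ as in Proposition~\ref{prop:floor}, define
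\begin{align*}
x_j&=5M_j-\|v_j-5M_ju_j\|,& G_j&=\phi(x_j/M_j-2),\quad G_0=1,\quad G_{T+1}=0,\\
r_j(x)&=\int_{-\infty}^x\phi(t-1)\phi(3M_j+1-t)\,dt,& p(x)&=\int_{-\infty}^x\phi(t+3)\phi(3-t)\,dt,\\
c_j(s)&=\hub(s-s_{j+1})-\hub(s-s_j)-6M_j,& Q_j(y)&=\phi(2-4\|y-\theta_j\|),\\
\tilde\alpha_j&=G_{j-1}\,\phi(2-|s-s_j|)\,\phi(3-\|y\|),& \alpha_j&=\tilde\alpha_j\,\chi_{e(j)},
\end{align*}
where
\[
\chi_e=G_{j_e-1}\,\phi\Big(1+\frac{s-s_{j_e}+2}M\Big)\,\phi\Big(1+\frac{s_{j'_e}+2-s}M\Big).
\]
Note that $-12M_j\le c_j\le0$, $0\le r_j\le3M_j$ and $0\le p\le6$. The $\alpha_j$ have disjoint supports, and so do the $\chi_e$. The last two factors of $\chi_{e(j)}$ equal $1$ when $|s-s_j|\le2$. With $\beta=1+18\|\phi'\|_\infty$, the objective is
\begin{align*}
F(w)={}&\tfrac12\|y\|^2+\sum_j\hub(v_j)+\beta\Big(\hub(s)+\sum_{j<T}G_jc_j(s)\Big)\\
&-2\sum_j\big(r_j(x_j)+G_{j+1}p(x_j)\big)-\sum_j\alpha_j\big(3+\langle\theta_j,y\rangle+2Q_j(y)p(x_j)\big).
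\end{align*}
Let $\psi(t)=\int_0^t\phi(2-|t'|/\rho)\,dt'$. Then $\psi(t)=t$ for $|t|\le\rho$, $|\psi|\le2\rho$ and $0\le\psi'\le1$. Define
\[
B=F+\sum_j\alpha_j\,\psi(\langle\theta_j,y\rangle).
\]
Call $w$ \emph{$j$-safe} if $x_{j'}<1$ for all $j'\ge j$, and either $\|y\|>3$ or $|\langle\theta_j,y\rangle|<\rho$. The $j$-safe points form an open set. On it, $G_{j'}=r_{j'}(x_{j'})=0$ for $j'\ge j$, $\alpha_{j'}=0$ for $j'>j$, and $\chi_e=0$ for $e>e(j)$. Also $Q_j=0$, so the terms of $B$ containing $\alpha_j$ reduce to $-3\alpha_j$. Consequently:
\begin{equation}\label{eq:safe}
\text{on $j$-safe points, $B$ and all $\chi_e$ agree with functions built from }(\theta_{j'},u_{j'})_{j'<j}\text{ alone.}
\end{equation}

\subsection{The Clients}

There are $P$ disjoint groups of $n_0$ \emph{coded} clients. Group $g$ serves the $g$-th shift of every epoch. A coded client $i$ has a \emph{code} $z_{i,e}\in\R^J$ for each epoch $e$ in which its group serves a shift. Let $\cl(z)=z\,\mathbf 1\{\|z\|\le2M\}$ and $\Pi(y)=\phi(2-\|y\|/M)\,y$. A sample of client $i$ is a tuple $X=(X_e)$ over these epochs, with
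\[
X_e=\cl(z_{i,e})+\cl(\xi_e),\qquad l(X,w)=B(w)-\sum_e\chi_e(w)\langle X_e,\Pi(y)\rangle .
\]
Here the $\xi_e\sim\mathcal N(0,M^2\mathrm I_J/J)$ are independent. By symmetry, $\E\cl(\xi_e)=0$.

All other clients have deterministic losses. There are $\kappa$ \emph{blank} clients with loss $B$. For each coded or blank client $i$, one further client has loss $2F-f_i$. The remaining clients, at least $\kappa$ of them, have loss $F$. The average loss is exactly $F$.

We draw the noise in advance. A \emph{page} of a shift lists $E$ independent vectors $z_{i,e}+\xi$ for each client $i$ in its group. Each shift has a sequence of main pages and a sequence of spare pages. Different shifts are independent. The $u_j$ are uniform on the sphere and independent of each other and of everything else.

Within a shift we drop the index $e$. We choose the keys, the codes, and cohorts $S_{j,m}$ for $m=1,\dots,1/\rho$ in one of two ways.

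\emph{Small-cohort design.} Here $I=1$ and the key $\theta_j$ is uniform on the sphere. The $S_{j,m}$ are fixed disjoint sets of $\kappa$ clients of the group. Members of $S_{j,m}$ have code $m\rho\theta_j$, and the other codes are zero.

\emph{Large-cohort design.} Here $I=\lfloor\sqrt\kappa\rfloor$ and $J=2I$. The keys of the shift form a uniformly random orthonormal family. The codes are independent $\mathcal N(0,\mathrm I_J)$ vectors, independent of the keys. If $j$ is the $\iota$-th stage of its shift, put
\[
\hat z_{i,j}=\E[z_i\mid\text{the first }(\iota-1)R\text{ main pages}],\qquad h_{i,j}=\langle z_i-\hat z_{i,j},\theta_j\rangle .
\]
Let $S_{j,m}$ consist of the first $\kappa$ clients of the group with $h_{i,j}\in((m-1)\rho,m\rho]$, or all of them if there are fewer.

In either design, call $S_{j,m}$ \emph{accurate} if it has $\kappa$ members and their mean code is within $2\rho$ of $m\rho\theta_j$.

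\subsection{The Selection Rule}

The $\iota$-th stage of a shift is \emph{spent} once $\iota R$ main pages of that shift have been read. The \emph{frontier} of a round is the first stage that is unspent at its start.

At a point $w$ where all $\alpha_j$ vanish, the \emph{proposal} is the set of blank clients. Otherwise exactly one $\alpha_j(w)$ is positive, and the proposal is $S_{j,m}$ with
\[
m=\max\{1,\lceil t/\rho\rceil\},\qquad t=\tilde\alpha_j(w)\,\psi'(\langle\theta_j,y\rangle)\in[0,1].
\]
The rule accepts the proposal at $w_k$ unless it belongs to a stage beyond the frontier, has fewer than $\kappa$ members, or has a bias of norm above $C_0\rho$. Here $C_0$ is the constant of Lemma~\ref{lem:analytic}. If it rejects the proposal, it selects $\kappa$ clients with loss $F$. The bias therefore never exceeds $C_0\rho$.

When coded clients are selected, the components of their samples for the frontier's epoch come from the next unread main page of their group's shift in that epoch, if there is such a shift. Their other components come from unread spare pages.

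Cohorts of stages up to the frontier depend only on the instance and on pages already read. Samples always come from unread pages. So, given the keys, codes and $u_j$, this is a valid rule under Definition~\ref{def:protocol}. The parts of a read page that are not determined by the samples can be drawn by the rule from their conditional law.

\subsection{Proof of the Lower Bound}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $C_0$ and $L_0$ be as in Lemma~\ref{lem:analytic}. Set
\[
\frac1\rho=\lceil8C_0\sqrt\lambda\rceil,\qquad\bar\Delta=\frac{L\Delta}{128C_0L_0\epsilon},\qquad T=\min\big\{\lfloor\bar\Delta\rfloor,\ PI(1+\lfloor\bar\Delta/M\rfloor)\big\}.
\]
For large $C$ we have $T\ge1$ and $P\ge2$. There are at most $1+\lfloor\bar\Delta/M\rfloor$ epochs, so $\sum_jM_j\le2\bar\Delta$.

Replace every loss $l(X,w)$ by $\frac{64\epsilon L_0}L\,l\big(X,\frac{Lw}{8L_0\sqrt\epsilon}\big)$, and add a common constant to make the losses nonnegative. This multiplies gradients by $8\sqrt\epsilon$. By Lemma~\ref{lem:analytic}, the new instance is $L$-smooth, has gap at most $\Delta$ and has variance at most $64C_0^2M^2\epsilon$. Its squared bias is at most $64C_0^2\rho^2\epsilon\le\gamma$.

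We continue with the unscaled instance. It suffices to show that the output has $x_T<1$ with probability at least $1/2$. By Lemma~\ref{lem:gradient}, the scaled instance then has $\E\|\nabla f(\hat w)\|^2\ge\frac12\cdot64\epsilon/16=2\epsilon$ on average, and hence for some fixed keys, codes and $u_j$. We treat the two terms of \eqref{eq:K} separately.

\emph{The second term.} We may assume $\sigma^2\ge C\kappa E\epsilon$, since otherwise this term is at most $C$ times the first. Set
\[
M=\frac\sigma{8C_0\sqrt\epsilon},\qquad R=\Big\lfloor\frac{\rho^2M^2}{72n_0E}\Big\rfloor .
\]
For large $C$ we have $R\ge1$, and hence $M\ge1/\rho$ and $M^2\ge n_0$. If $\kappa\ge C\Lambda^2$, use the large-cohort design. For large $C$ it satisfies $J\ge1152\Lambda/\rho^2$ and $2\sqrt{J/\kappa}\le\rho$, so in particular $J\le\kappa\le M^2$. Otherwise use the small-cohort design with $J=\lceil1152\Lambda/\rho^2\rceil$.

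In both cases $PI$ is at least a constant times $n^*$, so $TR$ is at least a constant times the second term of $\mathcal K(n^*)$. Suppose that $K<TR$. Each round reads at most one main page, so some stage is still unspent at the end. Call a model, a query point or the output \emph{safe} if it is $j$-safe for the frontier $j$ at that time. There are at most $K(1+q\kappa E)+1\le qTM^2$ such points. We show that all are safe with probability at least $1/2$.

Let $\mathcal E$ be the event that all $S_{j,m}$ are accurate and that $\cl$ alters no code and no noise vector on the first $K$ main or spare pages of any shift. There are at most $T/\rho$ cohorts, $Tn_0$ codes and $2TKn_0E\le T^2M^2$ such noise vectors. Lemma~\ref{lem:accurate} and the Gaussian tail bound give $\Prob(\mathcal E^c)\le4T^2M^2e^{-J/8}$.

Let $j$ be the $\iota$-th stage of its shift. Let $\mathcal I_j$ consist of:
\begin{itemize}
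\item the method's random seed and $u_1,\dots,u_{j-1}$;
\item all keys, codes and pages of the other shifts;
\item for the shift of $j$, the keys before $\theta_j$, the first $\iota R$ main pages, and the cohorts of the stages up to $j$.
\end{itemize}
From $\mathcal I_j$ we simulate the run as if all points were safe, all proposals were accepted and $\cl$ altered nothing. The simulation halts once stage $j$ is spent, or if a proposal has fewer than $\kappa$ members. Until then it has all the information it needs, for three reasons. First, the frontier $j'$ is at most $j$, so \eqref{eq:safe} supplies $B$ and the $\chi_e$. Second, sample components for epochs after $e(j')$ are multiplied by zero, so the shift of $j$ enters only through its first $\iota R$ main pages. Third, the proposal is blank or belongs to a stage up to $j'$, and for stage $j'$ itself safety gives $\psi'=1$.

On $\mathcal E$, Lemma~\ref{lem:analytic}(iii) shows that proposals at safe points are accepted. Suppose that $\mathcal E$ holds and that the first unsafe point occurs while the frontier is $j$. Then the simulation from $\mathcal I_j$ reproduces the run up to and including that point, which is not $j$-safe.

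Now consider any point determined by $\mathcal I_j$. For $j'\ge j$, the inequality $x_{j'}\ge1$ forces $\|v_{j'}\|\le10M$ and $\langle u_{j'},v_{j'}\rangle\ge1$. Since $u_{j'}$ is independent of $\mathcal I_j$, this has probability at most $e^{-D/(200M^2)}\le e^{-J}$. With Lemma~\ref{lem:hidden}, the point fails to be $j$-safe with probability at most $(T+2)e^{-\rho^2J/144}$. A union bound over $j$ and the simulated points gives
\[
\Prob(\text{some point is unsafe})\le7qT^3M^2e^{-\rho^2J/144}\le7e^{5\Lambda-8\Lambda}<\tfrac12 .
\]
Here we used $q,T,M^2\le e^\Lambda$ and $\Lambda\ge1$.

\emph{The first term.} Use the small-cohort design with $M=1/\rho$ and no noise. Then $T\ge\min\{\lfloor\bar\Delta\rfloor,\rho\bar\Delta\}$, which is at least a constant times $L\Delta/\epsilon$. We change how stages are spent. If a group is selected while the frontier is in epoch $e$, its stage in epoch $e$, if any, is spent immediately. If this completes epoch $e$, its stage in epoch $e+1$, if any, is spent too. The model $w_k$ is called safe relative to the frontier before this update, and the queries of round $k$ relative to the frontier after it.

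If $2K<T$, some stage remains unspent. Since $P\ge2$, the updated frontier lies in epoch $e$ or $e+1$. Thus every key that affects the proposal at a safe model, or the answer at a safe query, belongs to a spent stage. If the first unsafe point has frontier $j$, it is therefore produced by a simulation that uses only the seed, $u_1,\dots,u_{j-1}$ and the keys other than $\theta_j$. By the spherical tail bound, each simulated point fails to be $j$-safe with probability at most $Te^{-J}+2e^{-\rho^2J/18}$. The number of points does not depend on $J$, so the union bound is below $1/2$ for large $J$.
\end{proof}

We now prove the four lemmas used above. The first verifies the assumptions.

\begin{lemma}\label{lem:analytic}
There are an absolute constant $C_0\ge1$ and a constant $L_0\ge1$ depending only on $\rho$ such that:
\begin{enumerate}
\item[(i)] all sample losses are $L_0$-smooth and uniformly bounded below, with gradient variance at most $C_0^2M^2$;
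\item[(ii)] $F(0)-\inf F\le C_0\sum_jM_j$;
\item[(iii)] if the proposal at $w$ is blank, or is accurate with codes unaltered by $\cl$, then its bias at $w$ has norm at most $C_0\rho$.
\end{enumerate}
\end{lemma}
\begin{proof}
The functions $G_j$, $r_j(x_j)$ and $p(x_j)$ are constant where $x_j\ge4M_j$. Elsewhere $\|\nabla x_j\|=1$ and $\|\nabla^2x_j\|\le1/M_j$. They are therefore smooth, with bounded first and second derivatives. More precisely, the derivatives of order $a=1,2$ of $G_j$ are $\mathcal O(M_j^{-a})$, and those of $\chi_e$ are $\mathcal O(M^{-a})$.

The gradients of $F$ and $B$ are locally Lipschitz, so it suffices to bound their Hessians almost everywhere. The terms $\|y\|^2/2$, $\hub(v_j)$ and $\hub(s)$ contribute a bounded block diagonal matrix. The sum containing $r_j$ contributes a block tridiagonal matrix with bounded blocks. The sum $\sum_jG_jc_j$ contributes bounded diagonal blocks $c_j\nabla^2G_j$, and bounded terms involving $c_j'$ or $c_j''$. The latter vanish unless $s\in[s_j-1,s_{j+1}+1]$, which holds for at most two $j$. Finally, the terms containing $\alpha_j$ have disjoint supports, on which $\|y\|\le3$. There all their factors have derivatives up to order two bounded in terms of $\rho$.

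The derivatives of $\Pi$ of order $a=0,1,2$ are $\mathcal O(M^{1-a})$. Hence $\chi_e\langle z,\Pi(y)\rangle$ is bounded, with gradient $\mathcal O(\|z\|)$ and Hessian $\mathcal O(\|z\|/M)$. Since $\|X_e\|\le4M$ and the $\chi_e$ have disjoint supports, the smoothness and variance bounds follow. Next, $F(0)\le0$ and $F\ge-18-\sum_j(12\beta M_j+6M_j+12)$. Every loss differs from $F$ by a uniformly bounded function. This proves (i) and (ii).

For (iii), note that $\nabla\alpha_j=0$ wherever $\alpha_j=0$, because $\alpha_j\ge0$. So a blank proposal has zero bias. Otherwise let the proposal be $S_{j,m}$, with mean code $\bar z$, and put $e=e(j)$. Then $\|\bar z-t\theta_j\|\le3\rho$, $\|\bar z\|\le2$ and $\|y\|<3<M$. Regarding $\bar z$ and $\theta_j$ as vectors in the $y$ coordinates, the bias equals
\[
\chi_e\,(t\theta_j-\bar z)-\langle\bar z,y\rangle\nabla\chi_e+\psi(\langle\theta_j,y\rangle)\nabla\alpha_j .
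\]
Its norm is $\mathcal O(\rho+1/M)=\mathcal O(\rho)$, with an absolute constant.
\end{proof}

The second lemma shows that the last stage must be reached.

\begin{lemma}\label{lem:gradient}
If $x_T<1$, then $\|\nabla F(w)\|\ge1/4$.
\end{lemma}
\begin{proof}
Suppose that $\|\nabla F(w)\|<1/4$. Apart from $\hub(v_j)$, the function $F$ depends on $v_j$ only through $x_j$, and every term is nonincreasing in $x_j$. If $x_j\le3M_j$, let $\mathbf n_j$ be the unit vector along $v_j-5M_ju_j$. Then
\[
\nabla_{v_j}F=\nabla\hub(v_j)+\mu_j\mathbf n_j,\qquad\mu_j\ge2r_j'(x_j)+2(G_{j+1}+\alpha_jQ_j)\,p'(x_j)\ge0 .
\]
Since $\|\nabla\hub\|\le1$, we must have $\mu_j<2$. This excludes $x_j\in[2,3M_j]$. If $x_j\le-2$, then $\|v_j\|\ge2$ and $\langle v_j,\mathbf n_j\rangle\ge0$, so $\|\nabla_{v_j}F\|\ge1$. This is excluded as well. Each stage is therefore either \emph{on}, with $x_j>3M_j$ and $G_j=1$, or \emph{off}, with $|x_j|<2$ and $G_j=0$. An off stage has $p'(x_j)=1$, and so
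\begin{equation}\label{eq:off}
G_{j+1}+\alpha_jQ_j<1 .
\end{equation}

Stage $T$ is off. Let $j$ be the first stage that is off. By \eqref{eq:off}, all later stages are off. The sum $\hub(s)+\sum_{j'<j}c_{j'}(s)$ telescopes to $\hub(s-s_j)-s_j$. Hence $\partial_sF$ differs from $\beta\hub'(s-s_j)$ by at most $18\|\phi'\|_\infty=\beta-1$. This forces $|s-s_j|<1$. As functions of $y$, we then have $\alpha_j=\phi(3-\|y\|)$, and all other $\alpha_{j'}$ vanish.

If $\|y\|\ge2$, then $Q_j$ vanishes near $y$, and $\nabla_yF$ equals $y-\alpha_j\theta_j$ plus a nonnegative multiple of $y$. Its norm is then at least $1$. So $\|y\|<2$ and $\alpha_j=1$. Now $\nabla_yF$ equals $y-\theta_j$ times a factor of at least $1$. Thus $\|y-\theta_j\|<1/4$ and $Q_j=1$, contradicting \eqref{eq:off}.
\end{proof}

The last two lemmas use the parameters chosen for the second term. The mean noise of a client over $R$ pages has covariance $\omega\mathrm I_J$, where
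\begin{equation}\label{eq:omega}
\omega=\frac{M^2}{JRE}\ge\frac{72n_0}{\rho^2J}.
\end{equation}
In the large-cohort design this gives $\omega\ge I$. For the $\iota$-th stage $j$ of a shift, Gaussian conditioning shows that the residuals $z_i-\hat z_{i,j}$ are independent $\mathcal N(0,\tau^2\mathrm I_J)$ vectors, with $\tau^2=\omega/(\omega+\iota-1)\in[1/2,1]$. They are independent of the keys and of the first $(\iota-1)R$ main pages.

\begin{lemma}\label{lem:accurate}
Each $S_{j,m}$ is accurate with probability at least $1-2e^{-J/8}$.
\end{lemma}
\begin{proof}
In the small-cohort design accuracy always holds. In the large-cohort design, condition on the keys. The $h_{i,j}$ are independent $\mathcal N(0,\tau^2)$ variables, whose density on $[0,1]$ is at least $1/5$. The number of them in $((m-1)\rho,m\rho]$ has mean at least $n_0\rho/5=2\kappa$. It is below $\kappa$ with probability at most $e^{-\kappa/4}$.

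The covariance of $z_i$ and $h_{i,j}$ is $\tau^2\theta_j$. So, given all the $h_{i,j}$, the vectors $z_i-h_{i,j}\theta_j$ are independent centered Gaussians with covariance at most $\mathrm I_J$. This conditioning fixes $S_{j,m}$. If it has $\kappa$ members, the mean of these vectors over it has norm at most $2\sqrt{J/\kappa}\le\rho$, except with probability $e^{-J/2}$. The mean of the $h_{i,j}$ over it is within $\rho$ of $m\rho$. Since $J\le\kappa$, the claim follows.
\end{proof}

Finally, neither the identity of the cohorts nor $R$ further pages reveal the key.

\begin{lemma}\label{lem:hidden}
If $y$ is determined by $\mathcal I_j$, then $\Prob(\|y\|\le3,\ |\langle\theta_j,y\rangle|\ge\rho)\le2e^{-\rho^2J/144}$.
\end{lemma}
\begin{proof}
Condition on the seed, the $u_{j'}$ and the other shifts, all of which are independent of the shift of $j$. Let $\bar\xi_i$ be the mean noise of client $i$ on main pages $(\iota-1)R+1,\dots,\iota R$. The deviations of the noise on these pages from $\bar\xi_i$ are independent of everything else, so condition on them too.

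In the small-cohort design, the remaining information is $o_i=z_i+\bar\xi_i$ for the $n_0$ clients of the group. Let $\mathbb Q$ be the law under which the $o_i$ are independent $\mathcal N(0,\omega\mathrm I_J)$ vectors, independent of $\theta_j$. Since $\|z_i\|\le1$, the formula for a Gaussian shift gives
\begin{equation}\label{eq:chi}
\E_{\mathbb Q}\big[(d\Prob/d\mathbb Q)^2\big]\le e^{n_0/\omega}.
\end{equation}

In the large-cohort design, let $V$ be the orthogonal complement of the earlier keys of the shift, so $\dim V\ge J/2$. Condition further on these keys, on the first $(\iota-1)R$ main pages, and on the projections of all $z_i$ and $\bar\xi_i$ onto $V^\perp$. This determines the cohorts of the earlier stages. The key $\theta_j$ is now uniform on the sphere of $V$. The rest of $\mathcal I_j$ is a function of the pairs $(h_{i,j},o_i)$, where $o_i$ is the projection of $z_i-\hat z_{i,j}+\bar\xi_i$ onto $V$.

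Given $\theta_j$, these pairs are independent and Gaussian. Their marginals $h_{i,j}\sim\mathcal N(0,\tau^2)$ and $o_i\sim\mathcal N(0,(\tau^2+\omega)\mathrm I_V)$ do not depend on $\theta_j$. The only dependence is between $h_{i,j}$ and $\langle o_i,\theta_j\rangle$, whose squared correlation is $\varrho^2=\tau^2/(\tau^2+\omega)$. Let $\mathbb Q$ make $\theta_j$, the $h_{i,j}$ and the $o_i$ independent, with the same marginals. The density of a bivariate normal law with respect to the product of its marginals has second moment $(1-\varrho^2)^{-1}$. Here this equals $1+\tau^2/\omega\le e^{1/\omega}$, so \eqref{eq:chi} holds again.

In both designs, under $\mathbb Q$ the key is independent of $y$ and uniform on the sphere of a space of dimension at least $J/2$. The event in the lemma thus has $\mathbb Q$-probability at most $2e^{-\rho^2J/36}$. By the Cauchy--Schwarz inequality, \eqref{eq:chi} and \eqref{eq:omega}, its probability is at most
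\[
\big(2e^{-\rho^2J/36}\,e^{\rho^2J/72}\big)^{1/2}\le2e^{-\rho^2J/144}.\qedhere
\]
\end{proof}

\end{document}
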